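\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\WW}{\mathbb{W}_\rho}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^\rho}}

\title[A Direct Proof for Quantized Uncertainty Propagation]
{A Direct Coupling Proof of the Wasserstein Bound\\
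for Quantized Uncertainty Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the main theorem of Figueiredo, Adams, Mohajerin Esfahani and
Laurenti on uncertainty propagation. For $1\le\rho<\infty$ and a nominal
distribution with finite $\rho$-th moment, it bounds the $\rho$-Wasserstein
distance between the pushforward of any distribution in a ball around the
nominal one and the pushforward of a finite quantization of the nominal one.
The measurable map $f$ is assumed to satisfy
$\norm{f(x)-f(c_k)}^\rho\le\alpha_k\norm{x-c_k}^\rho+\beta_k$ on its whole
domain, for each quantization location $c_k$. The original proof goes through
strong duality for distributionally robust optimization. We prove the full
theorem, with the same constants, by a chain of three inequalities that uses
only the definition of the distance, the assumption on $f$, and Minkowski's
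inequality. Duality, optimal couplings and the Wasserstein triangle inequality
are not needed. Under the same assumptions, the argument also gives a bound
that is never larger, in which the quantization error of each region is
weighted by its own coefficient $\alpha_k$.
\end{abstract}

\maketitle

\section{Introduction}

To predict the state of a stochastic system, one has to push a probability
distribution through its dynamics $f$. The result rarely has a closed form when
$f$ is non-linear, and the input is often known only to lie near a nominal
distribution $\PP$. A practical response is to replace $\PP$ by finitely many
weighted points and apply $f$ to those. Figueiredo, Adams, Mohajerin Esfahani
and Laurenti \cite[Theorem~5.1]{FAML} bound the error of this procedure,
uniformly over a Wasserstein ball of inputs, in terms of the growth of $f$ away
from the chosen points. Their proof enlarges the ball, relaxes the worst-case
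error to an optimization problem over joint distributions, and analyzes its
dual. This raises a question: does the bound require optimizing over
distributions at all?

In this paper, we show that it does not. Couple a nominal input $X$ with the
true input $Y$, and round $X$ to its quantization location $c_K$. Then
$(f(Y),f(c_K))$ already couples the two distributions to be compared. Its cost
is controlled by the growth assumption and the decomposition
$Y-c_K=(Y-X)+(X-c_K)$, whose two terms are the ambiguity and the quantization
error.

Throughout, $1\le\rho<\infty$, the map $f$ is measurable, and $\PP$ has a finite
$\rho$-th moment. We contribute the following:
\begin{itemize}
\item \textbf{Direct proof}: a self-contained proof of
\cite[Theorem~5.1]{FAML} under its original growth assumption
\eqref{eq:growth} (Theorem~\ref{th:main}). With $Y=X$, its first two steps
prove the companion result for a known input, where the assumption is needed
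only within each region (Theorem~\ref{th:zero}).
\item \textbf{Weighted quantization error}: a refinement, again under
\eqref{eq:growth}, obtained by changing only the last step
(Proposition~\ref{prop:weighted}). It can lie below every bound that is valid
on the enlarged ball of the original proof (Example~\ref{ex:clamp}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting. The results
are stated in Section~\ref{sec:bounds} and proved in
Appendix~\ref{sec:proofs}. The entire proof of the main theorem is
Appendix~\ref{proof:main}.

\section{Related Works}\label{sec:related}

Theorems~\ref{th:main} and~\ref{th:zero}, and the growth assumption behind
them, are due to \cite{FAML}. The main bound is extended to systems with
additive noise in \cite[Proposition~2]{AFL}, and its Lipschitz case is used for
motion planning in \cite[Section~4.2]{L2P}. Both works build on \cite{FAML},
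whose proof is the only one of the general statement that we know. That proof
relies on the strong duality theorem of Gao and Kleywegt \cite[Theorem~1]{GK},
of which Zhang, Yang and Gao \cite{ZYG} have given a short proof. For a known
input, by contrast, \cite[Appendix~A.3]{FAML} argues directly with the coupling
$(X,c_K)$. This is the closest precedent for our argument. Our observation is
that the label $K$ can be kept when the input moves from $X$ to $Y$.

Integrating a pointwise estimate against a coupling is a standard technique,
and we claim no credit for it. It underlies the stability estimates for
pushforwards in \cite{Sagiv,EPS,ALCD}. In distributionally robust optimization,
Chu, Lin and Toh \cite{CLT} work with Lipschitz conditions anchored at a given
set of points. Chu \cite[Theorem~1]{Chu} bounds a worst-case expected loss
without duality, by integrating a concave majorant of its growth against a
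coupling with the discrete center of the ball. This method can replace the
duality step of \cite{FAML}, once the ball has been recentered at the quantized
distribution.

That recentering uses the triangle inequality for the Wasserstein distance,
which is usually derived from the gluing lemma and Minkowski's inequality
\cite[Theorem~7.3]{Villani}. We borrow the Minkowski step of this classical
proof, together with the familiar fact that transport maps can be composed
without gluing (cf.\ \cite[Section~5.1]{Santambrogio}). Since quantization is a
map, we never have to recenter.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix $\rho\in[1,\infty)$, a Borel set $\sX\subseteq\RR^d$, and arbitrary norms
on $\RR^d$ and $\RR^q$, both written $\norm{\cdot}$. Let $\sP_\rho(\sX)$ consist
of the Borel probability measures on $\sX$ with finite $\rho$-th moment. If $g$
is measurable and $X\sim\PP$, the law of $g(X)$ is written $g\#\PP$. For a
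random vector $U$, put $\Lnorm{U}\coloneqq(\EE\norm{U}^\rho)^{1/\rho}$. The one
external result used in our proofs is Minkowski's inequality,
$\Lnorm{U+V}\le\Lnorm{U}+\Lnorm{V}$.

\subsection{Wasserstein distance}
A \emph{coupling} of two distributions $\PP$ and $\QQ$ on the same space is a
pair $(X,Y)$ of random vectors in that space, defined on a common probability
space, with $X\sim\PP$ and $Y\sim\QQ$.

\begin{definition}[Distance and ambiguity set]\label{def:W}
The $\rho$-Wasserstein distance is
\[
\WW(\PP,\QQ)\coloneqq
\inf\big\{\Lnorm{Y-X}:(X,Y)\text{ is a coupling of }\PP\text{ and }\QQ\big\}
\in[0,\infty].
\]
For $\PP\in\sP_\rho(\sX)$ and $\theta\ge0$, set
$\BB_\theta(\PP)\coloneqq\{\QQ\in\sP_\rho(\sX):\WW(\PP,\QQ)\le\theta\}$.
\end{definition}

\subsection{Quantization of probability distributions}
Split $\sX$ into disjoint Borel \emph{regions} $\sR_1,\dots,\sR_N$ and choose
\emph{locations} $c_1,\dots,c_N\in\sX$. Locations may coincide, and $c_k$ need
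not belong to $\sR_k$.

\begin{definition}[Quantization]
Let $\Delta:\sX\to\sX$ be the map equal to $c_k$ on $\sR_k$. The quantization
of $\PP\in\sP_\rho(\sX)$ is $\Delta\#\PP$. Its weights and its error are
\begin{equation}\label{eq:quant}
\pi^{(k)}\coloneqq\PP(\sR_k),\qquad
\theta_d\coloneqq
\bigg(\sum_{k=1}^N\int_{\sR_k}\norm{x-c_k}^\rho\,d\PP(x)\bigg)^{1/\rho}.
\end{equation}
\end{definition}

\section{Problem Formulation}\label{sec:problem}

Let $f:\sX\to\RR^q$ be Borel measurable. The distribution
$f\#\Delta\#\PP=\sum_k\pi^{(k)}\delta_{f(c_k)}$ requires only $N$ evaluations of
$f$, and serves as an approximation of the unknown output $f\#\QQ$. We address
the error-bounding part of \cite[Problem~1]{FAML}.

\begin{problem}\label{prob:main}
Given $\PP\in\sP_\rho(\sX)$, $\theta\ge0$ and $\Delta$, bound
$\WW(f\#\QQ,f\#\Delta\#\PP)$ uniformly over $\QQ\in\BB_\theta(\PP)$.
\end{problem}

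\noindent\textbf{Approach.}
We treat one $\QQ$ at a time and couple it with $\PP$. The true input $Y$ is
compared with the location assigned to the nominal input $X$, whichever region
$Y$ falls in. The index of that location has the known weights $\pi^{(k)}$, so
$\QQ$ enters the final estimate only through $\Lnorm{Y-X}$.

\section{Error Bounds in Wasserstein Distance}\label{sec:bounds}

The following answer to Problem~\ref{prob:main} is the main theorem of
\cite{FAML}.

\begin{theorem}[Propagation of an ambiguity set; {\cite[Theorem~5.1]{FAML}}]
\label{th:main}
Let $1\le\rho<\infty$, $\PP\in\sP_\rho(\sX)$ and $\theta\ge0$, and let $\Delta$
be a quantization map, with $\pi^{(k)}$ and $\theta_d$ as in \eqref{eq:quant}.
Suppose that $f:\sX\to\RR^q$ is measurable and that $\alpha_k,\beta_k\ge0$
satisfy
\begin{equation}\label{eq:growth}
\norm{f(x)-f(c_k)}^\rho\le\alpha_k\norm{x-c_k}^\rho+\beta_k
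\qquad\text{for all }x\in\sX,\ 1\le k\le N.
\end{equation}
Write $\amax\coloneqq\max_k\alpha_k$ and
$\bar\beta\coloneqq\sum_k\pi^{(k)}\beta_k$. Then
\begin{equation}\label{eq:main}
\sup_{\QQ\in\BB_\theta(\PP)}\WW(f\#\QQ,f\#\Delta\#\PP)
\le\Big(\amax(\theta+\theta_d)^\rho+\bar\beta\Big)^{1/\rho}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{proof:main}, has no auxiliary lemmas and no case
distinctions. It does not ask $f$ to be continuous, or $\sX$ to be closed or
bounded.

\begin{remark}[Comparison with the original proof]\label{rem:compare}
The argument of \cite[Appendices~A.1 and~A.2]{FAML} has four stages:
\begin{enumerate}
\item[(i)] proving $\WW(\PP,\Delta\#\PP)\le\theta_d$ and deducing
$\BB_\theta(\PP)\subseteq\BB_{\theta+\theta_d}(\Delta\#\PP)$ from the triangle
inequality for $\WW$;
\item[(ii)] relaxing the worst case over this enlarged ball to a supremum over
joint distributions with one fixed marginal and a transport budget;
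\item[(iii)] converting that supremum, by strong duality, into an infimum over
a multiplier;
\item[(iv)] inserting \eqref{eq:growth} and choosing the multiplier, for
unbounded and for bounded $\sX$.
\end{enumerate}
Using \cite{ZYG}, or only weak duality, lightens (iii). Arguing as in
\cite{Chu} replaces (ii)--(iv) by an integration, but still requires (i). Our
proof also dispenses with the enlarged ball, and all that remains of (i) is one
use of Minkowski's inequality.
\end{remark}

\subsection{No ambiguity case}
When the input distribution is known, we may take $Y=X$. The growth inequality
for $c_k$ is then evaluated only at points of $\sR_k$. To state the outcome,
define the weighted quantization error
\[
\theta_\alpha\coloneqq
\bigg(\sum_{k=1}^N\alpha_k\int_{\sR_k}\norm{x-c_k}^\rho\,d\PP(x)\bigg)^{1/\rho}.
\]

\begin{theorem}[Propagation of a known distribution; {\cite[Theorem~5.2]{FAML}}]
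\label{th:zero}
In the setting of Theorem~\ref{th:main}, assume the $k$-th inequality in
\eqref{eq:growth} only for $x\in\sR_k$. Then
\begin{equation}\label{eq:zero}
\WW(f\#\PP,f\#\Delta\#\PP)\le\big(\theta_\alpha^\rho+\bar\beta\big)^{1/\rho}.
\end{equation}
\end{theorem}

In this case our argument (Appendix~\ref{proof:zero}) reduces to that of
\cite{FAML}, so the two theorems now share one proof.

\subsection{Reducing conservatism under ambiguity}
As noted in \cite[Section~5.2]{FAML}, the bound \eqref{eq:main} need not tend
to \eqref{eq:zero} as $\theta\downarrow0$. For a fixed choice of coefficients,
the gap disappears if we apply Minkowski's inequality before replacing
$\alpha_k$ by $\amax$.

\begin{proposition}[Weighted quantization error]\label{prop:weighted}
Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{eq:weighted}
\sup_{\QQ\in\BB_\theta(\PP)}\WW(f\#\QQ,f\#\Delta\#\PP)
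\le\Big(\big(\amax^{1/\rho}\theta+\theta_\alpha\big)^\rho
+\bar\beta\Big)^{1/\rho}.
\end{equation}
\end{proposition}

See Appendix~\ref{proof:weighted} for the proof. Since
$\theta_\alpha\le\amax^{1/\rho}\theta_d$, the bound \eqref{eq:weighted} is at
most \eqref{eq:main}, and it is computed from the same integrals. As
$\theta\downarrow0$, it tends to \eqref{eq:zero} with the same coefficients.
These must still be valid on all of $\sX$, so Theorem~\ref{th:zero} can do
better at $\theta=0$ by using coefficients that are valid only locally. The
next example shows that \eqref{eq:weighted} cannot be obtained by bounding the
worst case over the enlarged ball of Remark~\ref{rem:compare}.

\begin{example}[Cost of enlarging the ball]\label{ex:clamp}
On $\sX=\RR$, let $f(x)=\min\{\max\{x,0\},1\}$. Take $c_1=0$, $c_2=1$,
$\sR_1=(-\infty,\tfrac12)$ and $\sR_2=[\tfrac12,\infty)$. Then
\eqref{eq:growth} holds with $(\alpha_1,\beta_1)=(1,0)$ and
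$(\alpha_2,\beta_2)=(0,1)$. For $0<p<1$, let
\[
\PP=(1-p)\delta_0+p\,\delta_{1+p^{-1/\rho}},
\qquad\text{so that}\qquad
\Delta\#\PP=(1-p)\delta_0+p\,\delta_1 .
\]
Here $\theta_d=1$, $\theta_\alpha=0$ and $\bar\beta=p$. The bound
\eqref{eq:weighted} equals $(\theta^\rho+p)^{1/\rho}$, which tends to $0$ as
$\theta,p\to0$. On the other hand, $f$ fixes $0$ and $1$, so
\[
\WW(f\#\delta_1,f\#\Delta\#\PP)=\WW(\delta_1,\Delta\#\PP)
=(1-p)^{1/\rho}\le\theta+\theta_d .
\]
Thus $\delta_1\in\BB_{\theta+\theta_d}(\Delta\#\PP)$, and every bound valid on
that ball is at least $(1-p)^{1/\rho}$, which tends to $1$.
\end{example}

\section{Conclusion and future direction}

The propagation bound of \cite{FAML} follows from coupling the true input with
the nominal one and quantizing the latter. Under the same growth assumption,
this also yields the weighted bound \eqref{eq:weighted}. We have not evaluated
that refinement numerically. It would be useful to know how much it gains over
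long prediction horizons when the coefficients are chosen to minimize it.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{proof:main}
Fix $\QQ\in\BB_\theta(\PP)$ and any coupling $(X,Y)$ of $\PP$ and $\QQ$. Let
$K$ be the index of the region containing $X$. By definition,
$c_K=\Delta(X)$, $\Lnorm{X-c_K}=\theta_d$ and $\EE\beta_K=\bar\beta$. In
particular, $(f(Y),f(c_K))$ is a coupling of $f\#\QQ$ and $f\#\Delta\#\PP$.
Hence
\begin{align}
&\WW(f\#\QQ,f\#\Delta\#\PP)^\rho\nonumber\\
&\quad\le\EE\norm{f(Y)-f(c_K)}^\rho
&&\text{(by Definition~\ref{def:W})}\nonumber\\
&\quad\le\EE\big[\alpha_K\norm{Y-c_K}^\rho\big]+\bar\beta
&&\text{(by \eqref{eq:growth} with $x=Y$, $k=K$)}\label{eq:step}\\
&\quad\le\amax\big(\Lnorm{Y-X}+\theta_d\big)^\rho+\bar\beta
&&\text{(by $\alpha_K\le\amax$ and Minkowski).}\nonumber
\end{align}
The left-hand side does not depend on the coupling. The last line is a
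continuous non-decreasing function of $\Lnorm{Y-X}$, and the infimum of
$\Lnorm{Y-X}$ over couplings is $\WW(\PP,\QQ)\le\theta$. This proves
\eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{th:zero}}\label{proof:zero}
Take $\QQ=\PP$ and $Y=X$ above. Since $X\in\sR_K$, the local assumption
suffices for \eqref{eq:step}, whose right-hand side is now
$\theta_\alpha^\rho+\bar\beta$. \qed

\subsection{Proof of Proposition \ref{prop:weighted}}\label{proof:weighted}
The expectation in \eqref{eq:step} equals
$\Lnorm{\alpha_K^{1/\rho}(Y-c_K)}^\rho$. By Minkowski's inequality,
\begin{align*}
\Lnorm{\alpha_K^{1/\rho}(Y-c_K)}
&\le\Lnorm{\alpha_K^{1/\rho}(Y-X)}+\Lnorm{\alpha_K^{1/\rho}(X-c_K)}\\
&\le\amax^{1/\rho}\Lnorm{Y-X}+\theta_\alpha .
\end{align*}
Insert this in \eqref{eq:step} and take the infimum over couplings as
before. \qed

\end{document}
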